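# Characterizing the Languages of Pattern Rule Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yellin and Weiss introduced *pattern rule sets* (PRSs) to describe the sequences of automata extracted from a recurrent neural network, and stated that they define a subclass of the context-free languages. We show that they do not, and we determine what they do define. Up to rational transductions, PRS languages are exactly the ranges of nondeterministic tree-walking transducers, and one PRS with ten rules generates the whole class. Another PRS has an NP-complete language.

We then ask when a PRS has a context-free grammar. This is undecidable in general. If a finite automaton can split words into patterns, it is decided by a polynomial-time test on the rules, and the smallest grammar can be doubly exponential in size. Finally, if a PRS language is the limit of one of its own automaton sequences, then it is deterministic context-free.

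## 1 Introduction

No single deterministic finite automaton (DFA) describes a non-regular language, but the way in which a sequence of DFAs grows may describe it. Yellin and Weiss [16] made this idea precise with pattern rule sets. A PRS repeatedly grafts small automata, called patterns, onto a DFA. Its language is the union of the languages of all DFAs that it can build. They infer a PRS from DFAs extracted from a recurrent neural network (RNN) and convert it into a context-free grammar (CFG).

Theorem 2 of [16] states that this conversion preserves the language. Its proof treats the inclusion of the PRS language in the grammar's language and leaves the converse to the reader. Appendix C.3 of [16] further suspects that nondeterministic context-free languages cannot be expressed.

However, a rule may be applied only if the automaton remains deterministic. Two rules can therefore exclude each other at a state, and a word that returns to that state must meet the same rule every time. A CFG makes a fresh choice on each return.

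**Goal of this paper.** We ask how much power this determinism condition gives a PRS, and when the resulting language is still context-free. The conversion theorem turns out to fail for a PRS with four rules, whose language has no CFG at all.

**Our approach.** We describe a PRS as a system of patterns that call one another. A choice between competing rules acts as a memory cell whose address is the call stack. The cell is guessed once and may be read any number of times. We use this memory to simulate tree-walking transducers, and we identify the rule sets that need to keep only a bounded part of it for rereading.

**Contributions.** We prove the following.

- An exact characterization of PRS languages up to rational transductions, with a single generator (Theorem 1), and an NP-complete PRS language (Theorem 2).
- A correct conversion to a CFG for every PRS without a *recurrent conflict*. For *transparent* PRSs this condition is also necessary, even for multiple context-freeness (Theorem 3 and Corollary 1).
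- A doubly exponential lower bound on grammar size (Theorem 4), and undecidability of context-freeness for arbitrary PRSs (Theorem 5).
- The suspicion of [16] is false in general, but true whenever one DFA sequence converges to the PRS language (Theorem 6).

Section 2 fixes notation and Section 3 introduces runs and conflicts. Sections 4–6 state the results, Section 7 discusses earlier work, and Section 8 lists open questions. The proofs are in Appendices A–D.

## 2 Definitions and Notations

### 2.1 Pattern Rule Sets

We use the definitions of [16], with shorter notation for rules.

**Definition 1 (Patterns).** A *pattern* is a partial DFA with at least one transition, an initial state and one accepting *exit* state. Every state lies on a path from the initial state to the exit. The pattern is *circular* if these two states coincide. Otherwise no transition enters the initial state or leaves the exit. We write $\mathrm{first}(p)$ for the set of letters leaving the initial state of $p$.

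Patterns are compared up to isomorphism. For non-circular $p^1,p^2$, the pattern $p^1\circ p^2$ glues the exit of $p^1$ to the initial state of $p^2$. The glued state is the *join state*, and $p^1,p^2$ are the *halves*. The circular pattern $p^1\circ_c p^2$ also glues the exit of $p^2$ to the initial state of $p^1$.

**Definition 2 (PRS).** A PRS $\mathbf P$ has a finite set of patterns. Some are declared *composite*, and each of these has exactly one decomposition into halves from the set. Its rules have the form $\bot\twoheadrightarrow p$, in which case $p$ is *initial*, or $t\twoheadrightarrow p$, where $t$ is composite and $p$ is circular if $t$ is.

A sequence $A_1,A_2,\dots$ generated by $\mathbf P$ starts with an *enabled* copy of an initial pattern. Each later step grafts a fresh enabled copy of a pattern $p$ by gluing its initial state to an existing state $q$. There are two kinds of step.

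1. For a rule $\bot\twoheadrightarrow p$ with $p$ circular, $q$ is the initial state of the DFA.
2. For a rule $t\twoheadrightarrow p$, $q$ is the join state of an enabled copy of $t$. The halves $t^1,t^2$ of that copy become enabled too. If $p$ is non-circular, its exit receives duplicates of the transitions of $t^2$ that leave $q$.

A step is allowed only if no letter of $\mathrm{first}(p)$ already leaves $q$. The accepting state never changes.

The language of a finite or infinite sequence $S$ is $L(S)=\bigcup_i L(A_i)$. The language $L(\mathbf P)$ is the union of $L(S)$ over all generated sequences. The *size* of $\mathbf P$ is its total number of states, transitions and rules.

### 2.2 Language Classes

A *rational transduction* is a relation computed by a nondeterministic one-way finite transducer with $\varepsilon$-moves.

In a *multiple context-free grammar* (MCFG), nonterminals derive tuples of words. A production builds its tuple by concatenating terminals and the components derived by its right-hand nonterminals, using each component exactly once. The resulting languages (MCFLs) include the context-free languages, are closed under rational transductions, and have semilinear Parikh images [12, 14].

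A *tree-walking transducer* has finitely many states and reads a finite tree over a ranked alphabet that has a symbol of rank 0. It starts at the root. An instruction tests the state, the label of the current node and its child number (0 at the root). It then outputs a word, changes state, and stays, moves up or moves to a specified child. The transducer is nondeterministic. Its *range* is the set of outputs of computations that reach a final state, over all input trees.

Restricting the inputs to a regular tree language gives the same class of ranges, since the transducer can traverse the tree and check a tree-automaton run written in the labels. Deterministic tree-walking transducers produce exactly the MCFLs [15].

## 3 Runs and Conflicts

A rule $t\twoheadrightarrow p$ is *dead* if $\mathrm{first}(p)$ meets $\mathrm{first}(t^2)$. Dead rules can never be applied, and from now on we assume that they have been deleted.

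**Definition 3 (Sites).** A pattern that is not the left side of a rule has no *sites*. The sites of any other pattern $t$ are its join state, which has *type* $t$, and the sites of its two halves.

We *open* each circular pattern by splitting its initial state into an *entry*, with the outgoing transitions, and an exit, with the incoming ones. The entry of a non-circular pattern is its initial state.

The sites $s_1,\dots,s_m$ of a pattern now cut it into *segments* $b_0\circ\cdots\circ b_m$. Every path from entry to exit passes each site exactly once. The segment after a site of type $t$ is the first segment of $t^2$, and we denote it by $b(t)$. We treat $\bot$ as a pattern with no transitions and one site, of type $\bot$.

**Definition 4 (Links and conflicts).** A *link* from $p$ to $p'$ at $s$ is a triple $(p,s,p')$, where $s$ is a site of $p$ of some type $t$ and $t\twoheadrightarrow p'$ is a rule. Two distinct links at the same site *conflict* if the first sets of their targets intersect. A link that conflicts with another is *contested*.

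The links form a finite directed graph on the patterns. An *address* is a path of links starting at $\bot$. A set of link paths is *consistent* if it has no members $\sigma e,\sigma e'$ such that $e$ and $e'$ conflict.

**Definition 5 (Visits and runs).** A *visit* of $p$ is defined inductively. It follows a path from the entry of $p$ to its exit, and at each site $s$ it makes a finite, possibly empty, sequence of *calls*. A call along $(p,s,p')$ is a visit of $p'$. In each such sequence, only the last call may be to a non-circular pattern.

A *run* is such a sequence of calls at the site of $\bot$. It may be empty only if some initial pattern is circular. Each call in a run has an address, namely the links leading to it. The run is *consistent* if its set of addresses is consistent.

The *trace* of a run is the sequence of pattern transitions it takes, with different patterns having disjoint sets of transitions. Its *word* is the sequence of their labels. A trace determines its run, because transitions out of an entry start a call and transitions into an exit end one. We write $\mathrm{Tr}(\mathbf P)$ for the set of traces of consistent runs.

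**Lemma 1.** $L(\mathbf P)$ is the set of words of the consistent runs of $\mathbf P$.

Appendix A contains the proof.

### 3.1 Examples

For $z\in\{0,1\}$, let $[?z]$ be the circular pattern consisting of one cycle that spells the two-letter word $?z$. We call this word a *query*.

*EXAMPLE 1.* Let $p=a\circ_c\bar a$, and let $\mathbf P_1$ have the rules
$$\bot\twoheadrightarrow p,\qquad p\twoheadrightarrow p,\qquad p\twoheadrightarrow[?0],\qquad p\twoheadrightarrow[?1].$$
The two query links conflict. So $L(\mathbf P_1)$ consists of the Dyck words over $a,\bar a$ with queries inserted at positive depths, such that queries at the same depth carry the same bit.

The grammar constructed in [16] derives $a\,?0\,?1\,\bar a$, which is not in $L(\mathbf P_1)$. Yet $\mathbf P_1$ meets the restriction of [16, Section 6] and has no dead rule.

Moreover, $\mathbf P_1$ is the minimal generator of a sequence of four DFAs: start with $p$, nest a second $p$, graft $[?0]$ on the outer copy, and graft $[?1]$ on the inner one. It is therefore the PRS that the inference algorithm of [16] returns on this noise-free input.

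*EXAMPLE 2.* Let $\mathbf P_2$ have the initial patterns $a\circ_c\bar a$ and $b\circ_c\bar b$. On each of them, allow grafting either bracket pattern and either query. This gives ten rules.

The *stack* at a position of a Dyck word is its sequence of currently unmatched opening letters. The language $L(\mathbf P_2)$ consists of the Dyck words over two bracket pairs with queries inserted at nonempty stacks, such that queries at equal stacks carry the same bit.

## 4 The Expressive Power of a PRS

By the Chomsky–Schützenberger theorem, the context-free languages are the images of the two-bracket Dyck language under rational transductions. The language $L(\mathbf P_2)$ plays the same role for a larger class.

**Theorem 1.** For a language $L$, the following are equivalent.

1. $L$ is the image of some PRS language under a rational transduction.
2. $L$ is the image of $L(\mathbf P_2)$ under a rational transduction.
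3. $L$ is the range of a tree-walking transducer.

In particular, every MCFL is an image of $L(\mathbf P_2)$.

The language $L(\mathbf P_2)$ itself is easy to recognize, because its words display every choice of rule. Other rule sets hide their choices without the help of a transduction.

**Theorem 2.** Every PRS language is in NP. There is a PRS with 25 rules whose language is NP-complete.

Both theorems are proved in Appendix B.

## 5 When a PRS Can Be Converted to a CFG

A conflict matters only if a run can return to it, and returning requires a circular pattern. If there are finitely many conflicts below each circular pattern, a grammar can guess their outcomes in advance. The next definition describes the remaining case.

**Definition 6 (Recurrent conflict).** A *recurrent conflict* consists of link paths
$$\bot\xrightarrow{\ \sigma_0\ }c\xrightarrow{\ \sigma_1\ }p\xrightarrow{\ \kappa\ }p\xrightarrow{\ \tau\ }p'$$
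and two conflicting links $e_0,e_1$ from $p'$, where $c$ is circular and $\kappa$ is nonempty. The paths $\sigma_1$ and $\tau$ may be empty.

Reachability in the link graph detects a recurrent conflict in polynomial time.

**Theorem 3.** Let $\mathbf P$ be a PRS of size $n$.

- (a) If $\mathbf P$ has no recurrent conflict, one can construct CFGs of size $2^{2^{O(n\log n)}}$ for $\mathrm{Tr}(\mathbf P)$ and $L(\mathbf P)$.
- (b) If $\mathbf P$ has a recurrent conflict, then $\mathrm{Tr}(\mathbf P)$ is not an MCFL.

Part (b) transfers to words whenever a finite automaton can recover traces from them.

**Definition 7 (Transparent PRS).** $\mathbf P$ is *transparent* if there is a regular set $H\supseteq\mathrm{Tr}(\mathbf P)$ of transition sequences in which no two members have the same word.

This holds if no letter labels two transitions of the callable patterns, as in both examples of [16, Section 4.1]. It also holds for $\mathbf P_1$ and $\mathbf P_2$, where the letter after $?$ identifies the query.

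**Corollary 1.** For a transparent PRS $\mathbf P$, the following are equivalent: $L(\mathbf P)$ is context-free; $L(\mathbf P)$ is an MCFL; $\mathbf P$ has no recurrent conflict.

Indeed, $\mathrm{Tr}(\mathbf P)$ consists of the members of $H$ whose word is in $L(\mathbf P)$. It is therefore an image of $L(\mathbf P)$ under a rational transduction, and Theorem 3 applies. In particular, $L(\mathbf P_1)$ is not an MCFL.

**Succinctness.** Both exponentials in Theorem 3(a) are needed.

**Theorem 4.** For each $h\ge1$ there is a transparent PRS of size $O(h)$ whose language is regular and requires CFGs of size at least $2^{2^h-O(h)}$.

**Arbitrary rule sets.** Without transparency there is no effective criterion.

**Theorem 5.** Given a PRS $\mathbf P$, it is undecidable whether $L(\mathbf P)$ is context-free, whether it is an MCFL, and whether the grammar constructed in [16] generates it.

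Theorems 3–5 are proved in Appendix C.

## 6 Limits of a Single Sequence

Even the context-free PRS languages need not be deterministic. Make $a\circ bb$ and $a\circ bbb$ initial, and allow each to be grafted on itself. The language is $\{a^nb^{2n}:n\ge1\}\cup\{a^nb^{3n}:n\ge1\}$, a standard nondeterministic example.

This example takes a union of incompatible sequences. In the application to RNNs, a *single* sequence is meant to approximate the whole language. That assumption restores determinism, although the sequence is free to resolve a conflict differently at every address.

Call a PRS *conflict-free* if both of the following hold:

- Distinct rules with the same left side, including $\bot$, have right sides with disjoint first sets.
- Either all initial patterns are circular, or there is only one initial pattern.

**Theorem 6.** A PRS $\mathbf P$ with an initial rule generates a sequence $S$ with $L(S)=L(\mathbf P)$ if and only if deleting rules from $\mathbf P$ can produce a conflict-free PRS with the same language. In that case $L(\mathbf P)$ is deterministic context-free.

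Appendix D contains the proof.

## 7 Related Work

**Extracting grammars from networks.** The closest work is [16]. Its Appendix C.3 notices that determinism makes certain palindrome rules inapplicable. Those are dead rules, and their effect disappears when they are deleted. Our results concern rules that are applicable separately. They do not affect the inference theorem of [16], or its experiments, which compare the extracted grammar directly with the target. Later methods extract visibly pushdown grammars by learning tree automata [2, 3]. We know of no other study of the expressive power of PRSs.

**Checking automata.** Guessing a structure once and rereading it is the principle of Greibach's checking automata [6]. Tree-walking transducers go back to Aho and Ullman [1]. Engelfriet, Rozenberg and Slutzki [4] studied them as checking tree transducers, and Weir [15] identified the deterministic case with the MCFLs.

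Rounds [11] and Shamir and Beeri [13] found NP-complete languages in classes of this kind. Theorem 2 does not follow from their results and Theorem 1, since a transduction can erase the guessed information.

**Proof techniques.** Lemma 2 below is an interchange argument in the style of Ogden, Ross and Winklmann [10]. Theorem 5 uses Greibach's method [5] of placing a fixed difficult language behind an undecidable condition.

**Resolving nondeterminism.** Theorem 6 is a result on determinization by pruning. The analogous statement fails for pushdown automata: those whose choices can be resolved from the past accept more than the deterministic context-free languages [7]. Our proof depends on patterns having one exit. It uses a shortest-continuation argument for prefix codes, familiar from simple grammars [9].

## 8 Future Directions

Yellin and Weiss propose combining rules learned from several DFA sequences. This can create conflicts, so a learner should test for them before producing a grammar. It would be useful to know how often they arise from trained networks.

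We leave open whether the condition in Theorem 6 is decidable, and how to describe the conflict-free PRS languages within the deterministic context-free languages. There is also a logarithmic gap between the top exponents in Theorems 3 and 4.

## A Correctness of the Run Semantics

**Proof of Lemma 1.** An enabled copy of a pattern is either a grafted copy (we count $A_1$ as one) or a half of an enabled copy to which a rule has been applied. So every graft takes place along a link, either at the initial state or at a site of a grafted copy. This assigns an address to each grafted copy.

The letters leaving a site of type $t$ are those of $\mathrm{first}(t^2)$ and those of the first sets of the patterns grafted there. At the initial state only the latter occur. There are no dead rules, so the determinism condition says exactly that the new link differs from, and does not conflict with, each link already used there. The copies in a generated DFA $A$ therefore have distinct addresses, which form a consistent set $T(A)$.

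A copy, together with everything grafted below it, is entered only from its site and left only through its exit. For a circular copy the exit is that site, so another call may follow. For a non-circular copy only the parent's next segment may follow, or the end of the word if the copy is $A_1$. Thus:

$(\ast)$ The accepting paths of $A$ correspond, with the same words, to the runs with addresses in $T(A)$. If $A_1$ is non-circular, the run must end with a call of that copy.

Hence every word of $L(\mathbf P)$ has a consistent run.

Conversely, take a consistent run. Start with the non-circular initial pattern that it calls at $\bot$, if there is one. Otherwise start with a circular pattern that it calls there, or with any circular initial pattern if the run is empty.

Graft the run's remaining addresses in order of length. Within each of its copies, treat the join state of a composite before the sites of its halves. If the run uses no link at some site, graft along an arbitrary link there, so that the halves become enabled. Consistency makes every step legal. By $(\ast)$, the resulting DFA accepts the word. ∎

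## B Proofs on Expressive Power

### B.1 Proof of Theorem 1

The implication (2)⇒(1) is immediate.

**(1)⇒(3).** Use tree labels $(p,F)$, where $p$ is a pattern or $\bot$ and $F$ is a set of pairwise non-conflicting links from $p$. This label has one child for each link in $F$.

The transducer checks that the root is labelled with $\bot$. It then simulates a run and outputs its word. Its finite control holds the current pattern state and whether another call is allowed there. To call along $e\in F$, it moves to the child for $e$, and blocks unless that child is labelled with the target of $e$. At an exit, it reads the child number and moves up, which recovers $e$ and its site. It accepts when the run is complete.

Every simulated run is consistent, because each address corresponds to one node and hence to one set $F$. Every consistent run can be simulated on the tree of its own addresses. By Lemma 1 the range is $L(\mathbf P)$. Finally, ranges are closed under rational transductions, since a finite transducer can be run on the output inside the finite control.

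**(3)⇒(2).** Let $M$ be a tree-walking transducer with input labels $f_1,\dots,f_r$. Encode tree nodes as stacks, writing $v{\cdot}i$ for the $i$th child of $v$:
$$\mathrm{code}(\mathrm{root})=bb,\qquad \mathrm{code}(v{\cdot}i)=\mathrm{code}(v)\,a^i b .$$
The label $f_l$ at $v$ is represented by the bits $0^{l-1}1$ at the stacks $\mathrm{code}(v)a,\dots,\mathrm{code}(v)a^l$. Every code ends in $b$, so different nodes use disjoint sets of stacks. For $i,j\ge1$ define
$$\mathrm{test}_l=(a\,?0)^{l-1}\,a\,?1\,\bar a^{\,l},\qquad \mathrm{down}_i=a^ib,\qquad \mathrm{up}_j=\bar b\,\bar a^{\,j}\,\bar b\,b,$$
$$\mathrm{num}_0=\bar b\,\bar b\,b\,b,\qquad \mathrm{num}_j=\mathrm{up}_j\,\mathrm{down}_j .$$
From the stack $\mathrm{code}(v)$, the brackets of $\mathrm{up}_j$ match exactly when $v$ is a $j$th child, and they leave the code of its parent. The brackets of $\mathrm{num}_j$ match exactly when $v$ has child number $j$, and they leave the stack unchanged.

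Define a finite transducer $\varphi$ that first reads $bb$ and then follows the states of $M$. For an instruction that tests label $f_l$ and child number $j$, it reads $\mathrm{test}_l\,\mathrm{num}_j$. It then reads $\varepsilon$, $\mathrm{up}_j$ or $\mathrm{down}_i$, according to the move, and emits the instruction's output. In a final state it may read any word over $\{\bar a,\bar b\}$ and accept.

An accepting computation of $M$ gives an input of $\varphi$ with the same output. This input lies in $L(\mathbf P_2)$, since the tree determines all queried bits.

Conversely, suppose $\varphi$ accepts a word of $L(\mathbf P_2)$. By induction, the stack before each instruction is the code of a node with the tested child number. All tests at one node name the same label, because $\mathrm{test}_l$ and $\mathrm{test}_{l'}$ with $l<l'$ disagree at $\mathrm{code}(v)a^l$. Downward moves respect the rank of that label. Complete the tested nodes to a finite tree by using a symbol of rank 0 wherever a label is missing. On this tree $M$ has an accepting computation with the same output. So $\varphi(L(\mathbf P_2))$ is the range of $M$. ∎

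### B.2 Proof of Theorem 2

For membership in NP, guess a trace of the same length as the input word. Then reconstruct its run and check consistency.

For hardness, use four bracket patterns $O\circ_c\bar a$, where $O$ reads one letter from one of the sets
$$\{o,+\},\qquad\{o,-\},\qquad\{+\},\qquad\{-\}.$$
Make the third one initial. On each of the four, allow grafting all four and both queries. This gives 25 rules.

Take a CNF formula over $x_1,\dots,x_n$ in which no clause mentions a variable twice. Encode clause $j$ as $w_j\in\{o,+,-\}^n$, whose $i$th letter says whether $x_i$ is absent, positive or negative. Consider the word
$$+\;\;o^n\,?0\;\bar a^{\,n}\;\prod_j\bigl(w_j\,?1\;\bar a^{\,n}\bigr)\;\;\bar a .$$

Suppose an assignment satisfies the formula. At depth $i$ inside the outer bracket, use $\{o,-\}$ and $\{+\}$ if $x_i$ is true, and use $\{o,+\}$ and $\{-\}$ otherwise. These brackets do not conflict. Each $w_j$ has a true literal, which is read by a singleton bracket, whereas $o^n$ uses no singleton bracket. So $?0$ and $?1$ are never called from the same address, and the run is consistent.

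Conversely, take a consistent run on the word. Set $x_i$ true exactly when the $i$th letter of $o^n$ is read by $\{o,-\}$. Suppose clause $j$ is false. Then, for each $i$, the $i$th letter of $w_j$ belongs to the opening set used for the $i$th letter of $o^n$. By consistency and induction on $i$, the words $w_j$ and $o^n$ are read along the same links. Both queries are then called from one address, a contradiction. ∎

## C Proofs on Conversion to a CFG

### C.1 Proof of Theorem 3(a)

Let $J_p$ be the set of link paths from $p$ whose last link is contested. Call $p$ *tame* if $J_p$ is finite. Links from tame patterns lead to tame patterns. Having no recurrent conflict means that every circular pattern reachable from $\bot$ is tame.

If $p$ is tame, a member of $J_p$ contains no cycle before its last link. It therefore has length at most $n$. There are $O(n^2)$ links, so $|J_p|\le2^{O(n\log n)}$.

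A *policy* for a tame $p$ is a consistent set $\rho\subseteq J_p$. A visit of $p$ *obeys* $\rho$ if each of its call paths that lies in $J_p$ lies in $\rho$. Several visits of $p$ are jointly consistent exactly when they obey a common policy.

Say that $\rho$ *allows* a link $e$ from $p$ if $e$ is uncontested or $e\in\rho$. Put $e^{-1}\rho=\{\sigma\ne\varepsilon:e\sigma\in\rho\}$. This is a policy for the target $p_e$ of $e$. A visit obeys $\rho$ exactly when each of its direct calls is along an allowed link $e$ and obeys $e^{-1}\rho$.

We write productions with regular right sides. Given a set $F$ of links at one site and nonterminals $Y_e$, put
$$\mathrm{Calls}(F,Y)=\Bigl(\sum_{e\in F,\ p_e\text{ circular}}Y_e\Bigr)^{\!*}\Bigl(\varepsilon+\sum_{e\in F,\ p_e\text{ non-circular}}Y_e\Bigr).$$
Every nonterminal for a pattern $p=b_0\circ\cdots\circ b_m$ has a right side of the form
$$L(b_0)\,C_1\,L(b_1)\cdots C_m\,L(b_m).$$
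There are two kinds of nonterminal.

- **$X_{p,\rho}$, for tame $p$ and a policy $\rho$.** Here $C_j=\mathrm{Calls}(F,Y)$, where $F$ consists of the allowed links at $s_j$ and $Y_e=X_{p_e,e^{-1}\rho}$.
- **$X_p$, for reachable non-circular $p$.** Here $C_j$ is the union of $\mathrm{Calls}(F,Y)$ over all sets $F$ of pairwise non-conflicting links at $s_j$, and over all choices of policies $\rho_e$ for their circular targets. We take $Y_e=X_{p_e,\rho_e}$ for circular targets and $Y_e=X_{p_e}$ otherwise.

The start symbol $X_\bot$ is of the second kind, with empty segments. We omit its empty sequence of calls if no initial pattern is circular.

By induction, $X_{p,\rho}$ derives exactly the words of visits that obey $\rho$.

Likewise, $X_p$ derives exactly the words of consistent visits. To see this, note that a visit passes each site once and that call paths through different links are disjoint. At one site, a non-circular link is called at most once, while repeated calls along a circular link must share a policy. These are precisely the constraints expressed by $C_j$.

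By Lemma 1, $X_\bot$ generates $L(\mathbf P)$. Using transitions in place of their labels gives $\mathrm{Tr}(\mathbf P)$. Each pattern has at most $2^{2^{O(n\log n)}}$ policies and each site has at most $n$ links. Expanding the regular right sides therefore gives the stated size. ∎

### C.2 A Counting Lemma and the Proof of Theorem 4

**Lemma 2.** Let $G$ be an MCFG with $g$ nonterminals and tuples of length at most $k$. Suppose each production has at most $d$ right-hand nonterminals and at most $d$ terminal occurrences, and put $R=(d+1)(2k+1)$.

Let $u,w$ be words and let $B_i^0,B_i^1$ be nonempty words for $1\le i\le N$. For $z\in\{0,1\}^N$ put $W_z=B_1^{z_1}\cdots B_N^{z_N}$. Suppose that
$$uW_{z^1}\cdots W_{z^R}w\in L(G)\iff z^1=\cdots=z^R .$$
Then $2^N\le gV^{2k}$, where $V=1+|uw|+R\sum_i(|B_i^0|+|B_i^1|)$.

*Proof.* Form an acyclic graph from a path spelling $u$, then $R$ *stretches*, then a path spelling $w$. Each stretch is a series of $N$ pairs of parallel paths, the $i$th pair spelling $B_i^0$ and $B_i^1$. The graph has at most $V$ vertices.

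For each $z$, fix a derivation tree of $uW_z^Rw$, lay the word along its path in the graph, and mark the first letter of each stretch. Choose a minimal subtree that produces at least $2k+1$ marked letters. It produces at most $2kd+d$ of them, so at least $2k+1$ marked letters are produced outside it.

The components of this subtree occupy at most $k$ subpaths. At most $2k$ stretches have an endpoint of such a subpath in their interior. So one stretch lies wholly inside a component, and another lies wholly outside all components.

Let the *signature* of $z$ be the subtree's nonterminal together with the endpoints of each component. There are at most $gV^{2k}$ signatures.

Suppose $z$ and $z'$ have the same signature. Substitute the subtree for $z'$ into the tree for $z$. The resulting word is in $L(G)$ and labels a path through the graph. That path makes the choices $z$ in one stretch and $z'$ in another. By hypothesis, $z=z'$. ∎

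**Proof of Theorem 4.** For each level $j=1,\dots,h$, take the patterns $a_j\circ_c\bar a_j$ and $b_j\circ_c\bar b_j$. Both patterns of level 1 are initial. Both patterns of level $j+1$ may be grafted on both patterns of level $j$, and both queries may be grafted on those of level $h$. This PRS is transparent and has size $O(h)$. It generates finitely many DFAs, so its language is regular.

Enumerate the $N=2^h$ stacks of height $h$. Let $B_i^z$ open the $i$th stack, read $?z$, and close it. With $u=w=\varepsilon$, the hypothesis of Lemma 2 holds for every $R$.

A CFG of size $m$ has an equivalent form with $O(m)$ nonterminals and right sides of length at most 2. So we may take $k=1$, $d=2$ and $V=O(h2^h)$. Lemma 2 gives $m\ge2^{2^h-O(h)}$. ∎

### C.3 Proof of Theorem 3(b)

For a link $e=(p,s,p')$, fix transition sequences $\mathrm{in}(e)$, from the entry of $p$ to $s$, and $\mathrm{out}(e)$, from $s$ to the exit of $p$. Both are nonempty unless $p=\bot$. For a link path $\sigma=e^1\cdots e^m$ put
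$$\mathrm{in}(\sigma)=\mathrm{in}(e^1)\cdots\mathrm{in}(e^m),\qquad \mathrm{out}(\sigma)=\mathrm{out}(e^m)\cdots\mathrm{out}(e^1).$$
Let $\mathrm{probe}(\sigma)=\mathrm{in}(\sigma)\,\theta\,\mathrm{out}(\sigma)$, where $\theta$ is a fixed path through the target of $\sigma$. This is the trace of a visit whose call paths are the nonempty prefixes of $\sigma$.

Fix a recurrent conflict as in Definition 6. Put $u=\mathrm{in}(\sigma_0)$ and $w=\mathrm{out}(\sigma_0)$. Since $c$ is circular, any sequence of visits of $c$ between $u$ and $w$ forms a run. Suppose that $\mathrm{Tr}(\mathbf P)$ is an MCFL.

**Case 1: no link of $\kappa$ is contested.** We may assume that no link of $\tau$ is contested either. Otherwise, cut $\tau$ before its first contested link, and take that link and one conflicting with it as $e_0,e_1$. Put
$$B_i^z=\mathrm{probe}(\sigma_1\kappa^i\tau e_z).$$

Consider the run with trace $uW_{z^1}\cdots W_{z^R}w$. Each of its addresses that ends in a contested link is either a prefix of $\sigma_0\sigma_1$ or has the form $\sigma_0\sigma_1\kappa^i\tau e_z$. Addresses of the second form are longer, and their length determines $i$. So the run is consistent exactly when $z^1=\cdots=z^R$.

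Lemma 2 applies with $V=O(N^2)$. It gives $2^N=O(N^{4k})$ for all $N$, a contradiction.

**Case 2: some link of $\kappa$ is contested.** By extending $\sigma_1$ and rotating $\kappa$, assume that this is its first link. Rename that link $e_0$, and let $e_1$ conflict with it. Put
$$\alpha=\mathrm{in}(\sigma_1),\quad\beta=\mathrm{out}(\sigma_1),\quad x=\mathrm{in}(\kappa),\quad y=\mathrm{out}(\kappa),\quad\gamma=\mathrm{probe}(e_1).$$
Let $Z$ be the set of pairs $(m+i_1,\ i_1+\cdots+i_m)$, taken over all $m\ge1$ and all exponents for which
$$u\ \prod_{l=1}^m\bigl(\alpha\,x^{i_l}\,\gamma\,y^{j_l}\,\beta\bigr)\ w\ \in\ \mathrm{Tr}(\mathbf P).\tag{1}$$
The set $Z$ is the Parikh image of a rational transduction of $\mathrm{Tr}(\mathbf P)$, so it is semilinear. It contains $(2m,m^2)$ for every $m\ge1$: if all exponents equal $m$, the addresses of the run form a chain and are consistent.

We show that each first coordinate occurs in only finitely many pairs of $Z$. Let $\Pi=\sigma_0\sigma_1\kappa\kappa\cdots$, and call an address $\nu$ *aligned* if $\Pi=\nu\kappa\kappa\cdots$. The run with trace (1) has two properties for $\sigma\in\{\sigma_1,\kappa\}$.

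- If a factor $\mathrm{in}(\sigma)$ starts a call at address $\nu$, the call immediately after that factor has address $\nu\sigma$.
- If a call at $\nu$ has just ended and a factor $\mathrm{out}(\sigma)$ follows, then $\nu=\mu\sigma$ for some $\mu$, and the factor ends the call at $\mu$. This holds because the first transition of each $\mathrm{out}(e)$ identifies the pattern and site at which the caller waits.

Thus $x$ leads from an aligned address $\nu$ to $\nu\kappa$, and $y$ leads from an aligned address $\mu\kappa$ to $\mu$. Both results are aligned. A factor $\beta\alpha$ ascends from $\mu\sigma_1$ to $\mu$, calls $c$ again at the same site, and descends to $\mu\sigma_1$.

By induction, the $l$th factor $\gamma$ is a visit at an aligned address $\nu_l$ that ends in $\kappa^{i_l}$. The first one has $\nu_1=\sigma_0\sigma_1\kappa^{i_1}$ and calls $\nu_1e_1$. By consistency the run never calls $\nu_1e_0$, which is the next prefix of $\Pi$. Hence $i_l\le|\nu_l|\le|\nu_1|$ for every $l$. This bounds $i_1+\cdots+i_m$ in terms of $m+i_1$, as claimed.

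Write $Z$ as a finite union of linear sets. By the claim, none of them has a period $(0,b)$ with $b>0$. So on $Z$ the second coordinate is bounded by a linear function of the first. This contradicts $(2m,m^2)\in Z$. ∎

### C.4 Proof of Theorem 5

We reduce from Post's correspondence problem [8]. Given non-erasing morphisms $g,h:I^*\to B^*$, it is undecidable whether $g(u)=h(u)$ for some $u\in I^+$. Let $\ell$ be the greatest length of an image of a letter, and let $\Gamma$ be the alphabet of $\mathbf P_1$. We take $I$, $B$, $\Gamma$ and $\{\triangleright,\triangleleft\}$ to be disjoint. A superscript $\mathsf R$ denotes reversal.

For nonempty words $x,y$, a *tagged copy* of $x\circ y$ adds to each half a transition from its entry to its exit, labelled by a fresh letter. Tags make different copies non-isomorphic and give each of them only one decomposition.

The PRS $\mathbf P$ has two parts.

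**The first part.** Take the untagged patterns $G_i=i\circ g(i)^{\mathsf R}$ for $i\in I$, and $C=\triangleright\circ\triangleleft$. The rules are
$$\bot\twoheadrightarrow G_i,\qquad G_i\twoheadrightarrow G_j,\qquad G_i\twoheadrightarrow C,\qquad C\twoheadrightarrow a\circ_c\bar a,$$
together with the three non-initial rules of $\mathbf P_1$. This part generates $L_0\cup L_1$, where
$$L_0=\{u\,g(u)^{\mathsf R}:u\in I^+\},\qquad L_1=\{u\triangleright w\triangleleft g(u)^{\mathsf R}:u\in I^+,\ w\in L(\mathbf P_1)\}.$$

**The second part.** Consider a mode ${\sim}\in\{\le,\ge\}$, a flag $f\in\{0,1\}$, a letter $i\in I$, and a word $v\in B^+$ with $|v|\le\ell$ and $|v|\sim|h(i)|$. For each such choice, let $H(\sim,f,i,v)$ be a tagged copy of $i\circ v^{\mathsf R}$. Write $[v\ne h(i)]$ for the truth value of the inequality. The rules are as follows.

- $H(\sim,f,i,v)$ is initial when $f=[v\ne h(i)]$.
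- $H(\sim,f,i,v)\twoheadrightarrow H(\sim,f',i',v')$ when $f'=f\vee[v'\ne h(i')]$.
- $H(\sim,1,i,v)\twoheadrightarrow C'$, where $C'$ is a tagged copy of $\triangleright\circ\triangleleft$.
- $C'\twoheadrightarrow U$, where $U$ is the one-state circular pattern for $\Gamma^*$.

This part has no recurrent conflict, so its language $L_2$ is context-free.

No rule of $\mathbf P$ is dead. Decompositions are unique, since the only untagged patterns starting with $i$ are $i$ and $G_i$. All initial patterns are non-circular, so $L(\mathbf P)=L_0\cup L_1\cup L_2$.

We claim that for $u=i_1\cdots i_m\in I^+$ and $w\in\Gamma^*$,
$$u\triangleright w\triangleleft g(u)^{\mathsf R}\in L_2\iff g(u)\ne h(u).$$
Membership means that $g(u)=v_1\cdots v_m$ with $1\le|v_j|\le\ell$, that one mode satisfies $|v_j|\sim|h(i_j)|$ for all $j$, and that some $v_j\ne h(i_j)$.

Since $m\le|g(u)|\le\ell m$, a factorization meeting the length conditions always exists, in the mode given by comparing $|g(u)|$ with $|h(u)|$. If $g(u)\ne h(u)$, one of its factors must differ. If $g(u)=h(u)$, the length conditions force $|v_j|=|h(i_j)|$ for all $j$, and no factor differs. This proves the claim.

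If the instance has no solution, then $L(\mathbf P)=L_0\cup L_2$, which is context-free. The grammar of [16] is also correct in this case. Since no half of a pattern of $\mathbf P$ has rules, its productions generate exactly the words of all runs, consistent or not. An inconsistent run must call $C$, and its word then lies in $L_2$ by the claim.

If $u$ is a solution, then
$$\{w\in\Gamma^*:u\triangleright w\triangleleft g(u)^{\mathsf R}\in L(\mathbf P)\}=L(\mathbf P_1).$$
By Corollary 1 and closure under rational transductions, $L(\mathbf P)$ is not an MCFL. All three properties therefore hold exactly when the instance has no solution. ∎

## D Pruning a Convergent PRS

**Proof of Theorem 6.** In a conflict-free PRS the set of all addresses is consistent. Grafting them in order of length, as in Appendix A, gives one sequence that accepts the word of every run. This proves the "if" direction.

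A deterministic pushdown automaton can simulate these runs by keeping the waiting sites on its stack and popping at each exit. At a site of type $t$, the next letter lies in at most one of $\mathrm{first}(t^2)$ and the first sets of the callable patterns. It therefore determines the next move. The same holds at $\bot$. This proves the last assertion.

For the converse, suppose $L(S)=L(\mathbf P)$. Let $A$ be the union of the automata in $S$, and let $T$ be its set of addresses. The automaton $A$ is deterministic and possibly infinite. It accepts $L(\mathbf P)$, its accepting state is reachable from every state, and it satisfies $(\ast)$.

A *position* $\pi$ is a site of a grafted copy in $A$. Let $\pi^+$ be the state at which the segment after $\pi$ ends. A *crossing* of $\pi$ consists of a sequence of calls at $\pi$ followed by a path through that segment.

Let $M_\pi$ be the set of words of crossings with addresses in $T$. These are the words that lead in $A$ from $\pi$ to the first arrival at $\pi^+$. Since $A$ is deterministic, $M_\pi$ is prefix-free.

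**Claim.** If $w$ is the word of any consistent crossing of $\pi$, within $T$ or not, then some prefix of $w$ lies in $M_\pi$.

Let $u$ label a path from the initial state to its first arrival at $\pi$. Let $v$ label a shortest path from $\pi^+$ to the accepting state. Every path from $\pi$ to that state passes $\pi^+$, so this shortest path avoids $\pi$. Neither path therefore uses a copy grafted at or below $\pi$.

Inserting the given crossing between the two paths yields a consistent run. Hence $uwv\in L(\mathbf P)=L(A)$. The accepting path of $A$ reaches $\pi$ after $u$. It then first reaches $\pi^+$ after some $w'\in M_\pi$. By the choice of $v$, at least $|v|$ letters remain at that point. So $w'$ is a prefix of $w$, which proves the claim.

The claim has two consequences.

1. *Positions $\pi,\pi'$ of the same type have $M_\pi=M_{\pi'}$.* They have the same rules and the same following segment, so a consistent crossing of either can be copied to the other. Thus each $w\in M_{\pi'}$ has a prefix $w'\in M_\pi$, which in turn has a prefix $w''\in M_{\pi'}$. Prefix-freeness gives $w''=w'=w$. The other inclusion is symmetric. Write $M_t$ for the common language at type $t$.
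2. *Some rule is applied at every position.* A position of type $t$ has a consistent crossing that begins with a call. Its first letter is not in $\mathrm{first}(t^2)$, because no rule is dead. By the claim, $A$ reads this letter at that position.

For each type $t$ that occurs in $A$, choose one position of that type, and let $R_t$ be the set of patterns grafted there. Let $\mathbf P'$ keep only the rules $t\twoheadrightarrow p$ with $p\in R_t$ and the initial rules used in $S$. By the second consequence, every pattern grafted in $A$ has the same sites in $\mathbf P'$ as in $\mathbf P$.

Let $p=b_0\circ\cdots\circ b_m$ be such a pattern, with site types $t_1,\dots,t_m$. By the first consequence, all its copies in $A$ have the same language $K_p$ of visits. These languages satisfy
$$K_p=L(b_0)\,M_{t_1}\cdots M_{t_m},$$
$$M_t=\Bigl(\bigcup_{p\in R_t\text{ circular}}K_p\Bigr)^{\!*}\Bigl(\{\varepsilon\}\cup\bigcup_{p\in R_t\text{ non-circular}}K_p\Bigr)L(b(t)).$$
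The languages of all visits and crossings of $\mathbf P'$ satisfy the same equations. No segment accepts $\varepsilon$, so each equation builds a word from strictly shorter words of the unknown languages. By induction on length, the solution is unique.

It remains to compare the initial rules. If $A_1$ is circular, then $S$ uses only circular initial patterns. Both $L(S)$ and the language of all runs of $\mathbf P'$ equal $(\bigcup K_p)^*$, with the union taken over those patterns.

If $A_1$ is a non-circular pattern $p$, then $\varepsilon\notin L(S)=L(\mathbf P)$, so $\mathbf P$ has no circular initial pattern. Thus $p$ is the only initial pattern of $\mathbf P'$, and both languages equal $K_p$.

In either case $\mathbf P'$ is conflict-free, since the rules kept for each left side were applied together at one state of $A$. All its runs are therefore consistent, and $L(\mathbf P')=L(S)=L(\mathbf P)$. ∎
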